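# $k$-Variance: Short Proofs of Concentration and of the One-Dimensional Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-variance of Solomon, Greenewald, and Nagaraja is a rescaled expected cost of matching two $k$-samples from one distribution. Their main theorem bounds the deviations of its empirical estimator. We prove this theorem, with its original constants, by applying one quadratic inequality once per sample point. The proof uses no transport duality, martingale, or Hoeffding lemma, and it quotes no concentration inequality. An example shows that the "radius" in the original statement has to be read as a diameter. We also derive their one-dimensional limit formula from an exact identity, improving its error term from $O(k^{-1/2})$ to the optimal $O(k^{-1})$.

## 1. Introduction

Variance is half the expected squared distance between two independent draws from a distribution. Solomon, Greenewald, and Nagaraja [12] replace the two draws by two clouds of $k$ points, matched as cheaply as possible. The resulting *$k$-variance* responds to local features of a measure, such as clusters and intrinsic dimension.

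In practice, one estimates $k$-variance by averaging $n$ independent matching costs. The main theorem of [12], Theorem 9.1, justifies this procedure: for a measure with bounded support, the normalized error reaches $\sqrt{\log(kn)/(kn)}$ with probability at most $2/(kn)^2$. Its proof passes to the dual transport problem, bounds the potentials, and invokes McDiarmid's inequality.

Our proof starts from the observation that $(b-Z)(Z-a)\ge0$ when $0<a\le Z\le b$. As a consequence, an expectation can be moved into a denominator at a known price:
$$\mathbb E\frac1Z\le\frac{(a+b)^2}{4ab}\cdot\frac1{\mathbb EZ}.$$
We apply this to the exponential of the matching cost, one sample point at a time. The accumulated price gives precisely the constant in the theorem.

The other long proof in [12] concerns the limit of $k$-variance on the real line. There, we replace the Taylor expansions of individual order statistics by a single computation with ranks.

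**Contributions.** After recalling the definitions (Sections 3 and 4), we

- prove the one-dimensional limit [12, Proposition 5.5] with sharp bounds for every $k$ (Section 5);
- give a self-contained proof of the main theorem [12, Theorem 9.1] (Theorem 6.1); and
- show that this theorem fails if $R$ denotes the radius of a ball containing the support (Example 6.3).

Sections 5 and 6 are independent of each other.

## 2. Related work

The usual concentration argument for empirical transport costs bounds the effect of moving one point and then applies McDiarmid's inequality [10]. See Weed and Bach [14, Proposition 20] for one sample, Chizat et al. [5, Theorem 2] for two samples, and Chuang et al. [6] for a $\mathcal W_1$ version of $k$-variance.

It is known that the first step needs no duality. Barthe and Bordenave [1, Proposition 10] work directly with bipartite functionals, and Lin [8, Proposition 9.21] works directly with couplings. This direct first step, followed by McDiarmid's inequality, is the simplest earlier route to the theorem that we know. We keep its first step and simplify its second. Remark 6.4 compares the two proofs.

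Our ingredients are classical. The inequality displayed above is due to Schweitzer [11] and Kantorovich [7], and we include its standard proof. Talagrand [13, Section 2.1] uses the same inequality, with the same constant, in an induction over sections and projections of a set. His conclusion concerns distance to that set, and hence deviations from a median. Our argument is a version of his for functions, in which sections and projections are unnecessary and the mean appears directly. Bounding a product of two exponential moments and then using Jensen's inequality is familiar from Maurey's property $(\tau)$ [9].

Earlier work in one dimension is discussed in Remark 5.3.

## 3. Preliminaries

### 3.1. Variance

If $(A',B')$ is an independent copy of a pair $(A,B)$ of square-integrable real random variables, then expanding the product gives
$$\operatorname{Cov}(A,B)=\tfrac12\,\mathbb E[(A-A')(B-B')].\tag{3.1}$$
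The case $A=B$ is the pairwise formula for variance.

### 3.2. Optimal transport

We need the 2-Wasserstein distance only between empirical measures of equal size. Their couplings are rescaled doubly stochastic matrices, whose extreme points correspond to permutations. Thus
$$\mathcal W_2^2\Big(\frac1k\sum_{i=1}^k\delta_{x_i},\frac1k\sum_{i=1}^k\delta_{y_i}\Big)=\frac1k\min_\pi\sum_{i=1}^k\|x_i-y_{\pi(i)}\|_2^2,\tag{3.2}$$
where $\pi$ ranges over permutations of $\{1,\dots,k\}$.

## 4. $k$-variance

**Definition 4.1** ($k$-variance, [12]). Let $\hat\mu_k,\hat\mu_k'$ be the empirical measures of two independent i.i.d. samples of size $k$ from $\mu\in\operatorname{Prob}(\mathbb R^d)$. Set
$$\operatorname{Var}_k(\mu):=\frac{\rho(k,d)}2\,\mathbb E\,\mathcal W_2^2(\hat\mu_k,\hat\mu_k'),$$
where $\rho(k,1)=k$, $\rho(k,2)=k/\log k$, and $\rho(k,d)=k^{2/d}$ for $d>2$.

This leaves $\rho(1,2)$ undefined. Any positive value may be used for it, since $\rho$ cancels in Theorem 6.1.

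## 5. One-dimensional $k$-variance

Let $\mu\in\operatorname{Prob}(\mathbb R)$ have distribution function $F$ and quantile function $Q=F^{-1}$. We first find an exact formula for $\operatorname{Var}_k(\mu)$ in terms of $Q'$, and then read off the limit.

### 5.1. Alternative formula

Let $U_{(1)}\le\dots\le U_{(k)}$ be the order statistics of independent uniform variables $U_1,\dots,U_k$ on $[0,1]$, and let $(V_{(i)})$ be an independent copy. By the rearrangement inequality, the sorted matching is optimal in (3.2). Therefore
$$\operatorname{Var}_k(\mu)=\frac12\sum_{i=1}^k\mathbb E\big[(Q(U_{(i)})-Q(V_{(i)}))^2\big].\tag{5.1}$$
Since $U_{(i)}\sim\operatorname{Beta}(i,k+1-i)$, we have
$$\mathbb EU_{(i)}=p_i:=\frac i{k+1},\qquad \mathbb EU_{(i)}^2=\frac{i(i+1)}{(k+1)(k+2)}.\tag{5.2}$$

**Proposition 5.1** (Exact formula). *Suppose $Q\in C^1([0,1])$. Put $q=Q'$ and $J=\int_0^1u(1-u)q(u)^2\,du$, and let $I_i$ be the interval between $U_{(i)}$ and $V_{(i)}$. Then*
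$$\frac k{k+1}J-\operatorname{Var}_k(\mu)=\frac14\sum_{i=1}^k\mathbb E\iint_{I_i\times I_i}(q(s)-q(t))^2\,ds\,dt.\tag{5.3}$$

*Proof.* Let $G(u)=\int_0^uq^2$. Expanding the square on the right below shows that, for $a,b\in[0,1]$,
$$(b-a)(G(b)-G(a))-(Q(b)-Q(a))^2=\frac12\int_a^b\!\!\int_a^b(q(s)-q(t))^2\,ds\,dt.$$
Substitute $(a,b)=(U_{(i)},V_{(i)})$, take half the expectation, and sum over $i$. By (3.1) and (5.1), we obtain (5.3) with $\sum_i\operatorname{Cov}(U_{(i)},G(U_{(i)}))$ in place of $\frac k{k+1}J$.

To evaluate this sum, undo the sorting. The rank $r$ of $U_1$ in its sample satisfies $\mathbb E[r\mid U_1]=1+(k-1)U_1$. Hence, by symmetry,
$$\sum_{i=1}^k\mathbb E\big[(U_{(i)}-p_i)G(U_{(i)})\big]=k\,\mathbb E\Big[\Big(U_1-\frac r{k+1}\Big)G(U_1)\Big]=\frac k{k+1}\int_0^1(2u-1)G(u)\,du.$$
Integration by parts turns the last integral into $J$. ∎

### 5.2. Limit of $k$-variance in 1D

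**Proposition 5.2** (Limit and rate). *Suppose $\mu$ has a density $f$ that is positive and differentiable on the interval $F^{-1}((0,1))$, with $|f'|/f^3\le M$ there. Then*
$$J=\int_0^1\frac{u(1-u)}{f(Q(u))^2}\,du=\int_{F^{-1}((0,1))}\frac{F(x)(1-F(x))}{f(x)}\,dx$$
*is positive and finite, and for every $k\ge1$,*
$$0\le\frac k{k+1}J-\operatorname{Var}_k(\mu)\le\frac{M^2k}{60(k+1)(k+2)}.\tag{5.4}$$
*In particular,*
$$\operatorname{Var}_k(\mu)=J+O(1/k)=\frac1{k+2}\sum_{i=1}^k\frac{p_i(1-p_i)}{f(Q(p_i))^2}+O(1/k).\tag{5.5}$$

*Proof.* We have $q=1/f(Q)$ and $q'=-f'(Q)/f(Q)^3$. So $q$ extends to an $M$-Lipschitz function on $[0,1]$, and $0<J<\infty$. The two integrals for $J$ agree under the substitution $u=F(x)$.

Since $(q(s)-q(t))^2\le M^2(s-t)^2$, the right side of (5.3) lies between $0$ and $M^2$ times its value for the quantile function $u^2/2$. We compute that value from the left side of (5.3). For this quantile function, $J=1/20$. By (5.1) and (5.2), its $k$-variance is
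$$\frac14\sum_{i=1}^k\operatorname{Var}(U_{(i)}^2)=\frac14\bigg(\frac k5-\sum_{i=1}^k\frac{i^2(i+1)^2}{(k+1)^2(k+2)^2}\bigg)=\frac{k(3k+5)}{60(k+1)(k+2)}.$$
Here we used $\sum_i\mathbb EU_{(i)}^4=k\,\mathbb EU_1^4=k/5$ and $\sum_{i=1}^ki^2(i+1)^2=k(k+1)(k+2)(3k^2+6k+1)/15$. Subtracting from $\frac k{20(k+1)}$ leaves $\frac k{60(k+1)(k+2)}$, which proves (5.4).

Finally, $w(u)=u(1-u)q(u)^2$ is Lipschitz and vanishes at $1$. Its Riemann sum $\frac1{k+1}\sum_{i=1}^kw(p_i)$ is therefore $J+O(1/k)$. Multiplying by $\frac{k+1}{k+2}$ and using (5.4) gives (5.5). ∎

**Remark 5.3** (Relationship to earlier work). Formula (5.5) is [12, Proposition 5.5], where the error is $O(k^{-1/2})$. The first inequality in (5.4) is due to Bobkov and Ledoux [2, Theorem 5.1 and Corollary B.6]. Bounding a variance by applying Cauchy–Schwarz to $\int_a^bq$ is an established device (see Cacoullos [3]), and (5.3) keeps the remainder in that step. Finite-size corrections for uniform points are studied in [4].

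**Example 5.4** (Sharpness). If $q(u)=1+Mu$, the proof gives equality on the right of (5.4). The case $M=0$ is the uniform distribution, for which $J-\operatorname{Var}_k(\mu)=\frac1{6(k+1)}$. So neither the constant $1/60$ nor the rate $1/k$ can be improved.

## 6. Variance of empirical $k$-variance

We now prove the main theorem. Draw $2kn$ independent points $X_i^j,Y_i^j$ from $\mu$, where $1\le i\le k$ and $1\le j\le n$. Let $\hat\mu_k^j$ and $\hat\mu_k'^j$ be the empirical measures of $(X_i^j)_i$ and $(Y_i^j)_i$. The estimator
$$\widehat{\operatorname{Var}}_k(\mu):=\frac{\rho(k,d)}{2n}\sum_{j=1}^n\mathcal W_2^2(\hat\mu_k^j,\hat\mu_k'^j)$$
has mean $\operatorname{Var}_k(\mu)$.

**Theorem 6.1** (Empirical variance, [12, Theorem 9.1]). *Let $R>0$, and suppose the support of $\mu\in\operatorname{Prob}(\mathbb R^d)$ has diameter at most $R$. Then, for all $k,n\ge1$ and $t\ge0$,*
$$\mathbb P\Big(\big|\widehat{\operatorname{Var}}_k(\mu)-\operatorname{Var}_k(\mu)\big|\ge\rho(k,d)R^2\,t\Big)\le2e^{-2knt^2}.\tag{6.1}$$
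*In particular,*
$$\mathbb P\bigg(\big|\widehat{\operatorname{Var}}_k(\mu)-\operatorname{Var}_k(\mu)\big|\ge\rho(k,d)R^2\sqrt{\frac{\log(kn)}{kn}}\bigg)\le\frac2{k^2n^2}.\tag{6.2}$$

*Proof.* Suppose first that a random variable $Z$ takes values in $[a,b]$, where $a>0$ and $b=e^{2t}a$. From $(b-Z)(Z-a)\ge0$ we get $Z+ab/Z\le a+b$. Hence
$$4ab\;\mathbb EZ\;\mathbb E\frac1Z\le\Big(\mathbb EZ+ab\,\mathbb E\frac1Z\Big)^2\le(a+b)^2,$$
that is,
$$\mathbb E\frac1Z\le\frac{\cosh^2t}{\mathbb EZ}.\tag{6.3}$$

Put $m=kn$. By (3.2), $\widehat{\operatorname{Var}}_k(\mu)=\rho(k,d)R^2S/(2m)$, where
$$S=\sum_{j=1}^n\min_\pi\sum_{i=1}^k\frac{\|X_i^j-Y_{\pi(i)}^j\|_2^2}{R^2}.$$
View $S$ as a function of $2m$ points of $\operatorname{supp}\mu$. For each choice of permutations, a given point occurs in exactly one summand, and that summand lies in $[0,1]$. So moving one point changes $S$ by at most $1$.

Fix a sign and let $h_0=e^{\mp2tS}$. Moving one point multiplies $h_0$ by at most $e^{2t}$. Let $h_\ell$ be $h_0$ with its first $\ell$ points integrated out against $\mu$. Each $h_\ell$ inherits the same property, because integration preserves inequalities. We may therefore apply (6.3) to $h_{\ell-1}$ as a function of the $\ell$-th point, with the later points held fixed, and then average over those points. Doing so for $\ell=1,\dots,2m$ gives
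$$\mathbb E\frac1{h_0}\le\cosh^2t\;\mathbb E\frac1{h_1}\le\dots\le\cosh^{4m}t\;\mathbb E\frac1{h_{2m}}=\frac{\cosh^{4m}t}{\mathbb Eh_0}.$$

Jensen's inequality gives $\mathbb Eh_0\ge e^{\mp2t\,\mathbb ES}$, and comparing power series gives $\cosh t\le e^{t^2/2}$. Thus
$$\mathbb E\,e^{\pm2t(S-\mathbb ES)}\le e^{2mt^2}.$$
By Markov's inequality,
$$\mathbb P\big(\pm(S-\mathbb ES)\ge2mt\big)\le e^{2mt^2-4mt^2}=e^{-2mt^2}.$$
Adding the bounds for the two signs proves (6.1). Taking $t=\sqrt{(\log m)/m}$ gives (6.2). ∎

**Remark 6.2** (Meaning of $R$). The hypothesis in [12] is that the support lies in a "set of radius $R$." The proof there uses $R$ as a diameter, through the claim that replacing one pair $(x_i,y_i)$ changes $\mathcal W_2^2$ by at most $2R^2/k$.

Indeed, let $k\ge2$ and let $u,v$ lie in the support. The lists $(u,v,u,\dots,u)$ and $(v,u,u,\dots,u)$ match at no cost. Replacing the first pair $(u,v)$ by $(v,u)$ raises the cost to $2\|u-v\|_2^2/k$. The claim therefore forces $\|u-v\|_2\le R$.

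For a ball of radius $r$, Theorem 6.1 applies with $R=2r$. The next example shows that no proof can give (6.2) with $R=r$.

**Example 6.3** (Two-point measure). Take $d=k=1$ and $\mu=\frac12(\delta_{-1}+\delta_1)$, which is supported in the unit ball. Then $\operatorname{Var}_1(\mu)=1$ and $\widehat{\operatorname{Var}}_1(\mu)=2B/n$, where $B\sim\operatorname{Binomial}(n,\frac12)$. With $R=1$, inequality (6.2) would read
$$\mathbb P\big(|2B-n|\ge\sqrt{n\log n}\big)\le2/n^2.$$
For $n=3$, the left side is $1/4$ and the right side is $2/9$. The inequality also fails for all large $n$. By the local de Moivre–Laplace theorem, the single value $B=\lceil(n+\sqrt{n\log n})/2\rceil$ already has probability $(1+o(1))\sqrt{2/\pi}\,/n$.

**Remark 6.4** (Comparison with bounded differences). The standard proof of McDiarmid's inequality decomposes $S-\mathbb ES$ into martingale differences, bounds their conditional ranges, and applies Hoeffding's lemma. That lemma in turn needs a second-derivative estimate for a logarithmic moment generating function. In the proof above, this work is done by (6.3) and its iteration, and $S$ is centered only once, at the end.

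The common shortcut through Azuma's inequality, using only that the $2m$ differences have absolute value at most $1$, does not suffice. It gives the exponent $knt^2$ in (6.1), and hence only $2/(kn)$ in (6.2).

The longer route does yield more than the theorem asserts. McDiarmid's inequality applied to individual points gives the exponent $4knt^2$, as in [5, Theorem 2] for $n=1$. Our exponent $2knt^2$ is exactly the one obtained in [12].

## 7. Conclusion and Future Work

Concentration of empirical $k$-variance follows from iterating a quadratic inequality, and the one-dimensional limit follows from expanding a square and computing an expected rank. The first argument uses only that the costs lie in an interval of length $R^2$ and that the points are independent. It therefore applies unchanged to other bounded costs and to points with different laws.

These proofs suggest two questions:

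- Can an equally short argument give a bound that improves when $\mu$ is clustered?
- Does the exact formula (5.3) have a useful counterpart for $d\ge2$, where sorting is unavailable?

## References

[1] F. Barthe and C. Bordenave, *Combinatorial optimization over two random point sets*, Séminaire de Probabilités XLV, Springer, 2013. Numbering follows arXiv:1103.2734.

[2] S. Bobkov and M. Ledoux, *One-dimensional empirical measures, order statistics, and Kantorovich transport distances*, Mem. Amer. Math. Soc. 261 (2019), no. 1259.

[3] T. Cacoullos, *On upper and lower bounds for the variance of a function of a random variable*, Ann. Probab. 10 (1982), 799–809.

[4] S. Caracciolo, M. D'Achille, and G. Sicuro, *Random Euclidean matching problems in one dimension*, arXiv:1707.05541, 2017.

[5] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré, *Faster Wasserstein distance estimation with the Sinkhorn divergence*, NeurIPS, 2020. arXiv:2006.08172.

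[6] C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, and S. Jegelka, *Measuring generalization with optimal transport*, NeurIPS, 2021. arXiv:2106.03314.

[7] L. V. Kantorovich, *Functional analysis and applied mathematics* (in Russian), Uspekhi Mat. Nauk 3 (1948), no. 6, 89–185.

[8] Z. Lin, *Mathematical foundations of statistical distances and divergences*, arXiv:2612.09398, 2026.

[9] B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal. 1 (1991), 188–197.

[10] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, Cambridge University Press, 1989, 148–188.

[11] P. Schweitzer, *An inequality concerning the arithmetic mean* (in Hungarian), Math. Phys. Lapok 23 (1914), 257–261.

[12] J. Solomon, K. Greenewald, and H. N. Nagaraja, *$k$-Variance: A clustered notion of variance*, arXiv:2012.06958, 2020. Numbering follows this version.

[13] M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS 81 (1995), 73–205.

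[14] J. Weed and F. Bach, *Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance*, Bernoulli 25 (2019), 2620–2648.
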